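# Bonds and the Cost of Dynamic Programming for Uniform Task Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao, Narahari and Zhao assign the $n$ modules of a ring-shaped program to $m$ processors in $O(nm^3)$ time. We ask how far this bound and its relatives can be improved when communication costs are uniform, that is, independent of the processors. Our main results concern dynamic programs built from minima and sums, with no interference costs.

A bond of the task graph is a partition of its modules into two connected sets. For every connected graph with $b$ bonds we prove that $\frac m2\min(m-1,b)$ operations are necessary and $O(nb(m+b))$ are sufficient. Rings need $\Theta(nm\min(n,m))$ operations. For every fixed $k\ge2$, some graphs of treewidth at most $k$ need $\Omega(nm^{k+1}/\log(nm))$. If polynomial factors in $n$ are ignored, the best exponent of $m$ for any class of connected task graphs is an integer or infinite, and it is 1 exactly when the class has polynomially many bonds.

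For unrestricted algorithms and polynomially related $n$ and $m$, we show that improving either ring bound by a polynomial factor is equivalent to computing all-pairs shortest paths in truly subcubic time.

## 1 Introduction

A distributed program is described by a task graph $G=(V,E)$ whose $n$ vertices are its modules. An assignment $\pi:V\to[m]$ places each module on one of $m$ processors. In the *uniform* task assignment problem (uniform TA) it incurs three kinds of nonnegative cost.

- *Execution costs.* Module $v$ costs $x_{v,a}$ on processor $a$.
- *Communication costs.* Edge $e$ costs $y_e$ if its ends are on different processors. We write $\mathrm{cut}(\pi)$ for the set of these edges.
- *Interference costs.* An edge may have another cost, paid if its ends share a processor.

In *nonuniform* TA, the cost of an edge is an arbitrary function of the two processors. We take $G$ to be connected and $n,m\ge2$. Except in Section 4, we study the uniform problem without interference, which is Stone's model [9]. The objective is then

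$$\mathrm{cost}(\pi)=\sum_{v\in V}x_{v,\pi(v)}+\sum_{e\in\mathrm{cut}(\pi)}y_e .$$

Our lower bounds also hold when Lo's interference costs [8] are allowed, since these may be set to zero.

The known exact algorithms for nonuniform TA take time $O(nm^2)$ on trees [2], $O(nm^3)$ on series-parallel graphs [11], and $O(nm^{k+1})$ on graphs of treewidth $k$ [5]. Tao, Narahari and Zhao [10] proved NP-hardness at maximum degree 3 and gave an $O(nm^3)$ algorithm for paths and rings. For uniform costs on trees, the standard recurrence for the Potts model takes only $O(nm)$ time (see [4]), which is the size of the input. It is natural to ask which other task graphs allow such a saving.

All these algorithms are circuits of minima and sums. Lower bounds for such circuits by exchanging parts of parse trees are classical, and we follow Jerrum and Snir [6]. The closest earlier result is due to Komarath, Pandey and Rahul [7]. For a fixed graph of treewidth $k$, they show that the polynomial underlying nonuniform TA has monotone complexity $\Theta(m^{k+1})$. We borrow their idea of reading a parse tree as a decomposition of the graph. Their bound needs a separate variable for each edge and pair of processors, and it is false for uniform costs, where every fixed graph has circuits of size $O(m)$. The conditional lower bounds of Backurs and Tzamos [1] for paths likewise use general transition costs.

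The first part of this paper gives unconditional bounds on circuit size for uniform costs. A *bond* is an unordered partition of $V$ into two nonempty sets that induce connected subgraphs. Let $b=b(G)$ be the number of bonds.

| Task graph | Circuit size in Stone's model |
|---|---|
| tree | $\Theta(nm)$ (known) |
| ring | $\Theta(nm\min(n,m))$ |
| treewidth at most $k$, for fixed $k\ge2$ | $\Omega(nm^{k+1}/\log(nm))$ for some graphs |
| any connected graph, with $m>b$ | at least $mb/2$, at most $O(nmb)$ |

Thus, for every task graph, the work per processor is eventually the number of bonds, up to a factor $O(n)$. We also prove that the best exponent of $m$ is never fractional. The second part of the paper removes the restriction to circuits in the case of rings.

Section 2 contains the bounds in the table. Section 3 treats exponents, and Section 4 treats unrestricted algorithms. Section 5 lists what remains open.

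## 2 Complexity Study

We first restate the problem in terms of circuits. We then prove three lower bounds and give an algorithm based on bonds.

### 2.1 Problem reformulation

A *circuit* is an acyclic network of binary min gates and sum gates. Its input gates hold variables $x_{v,a}$, variables $y_e$, or nonnegative constants. Its *size* is the number of gates, inputs included. Let $L(G,m)$ be the least size of a circuit that outputs $\min_\pi\mathrm{cost}(\pi)$ for all nonnegative values of the variables. Fix a circuit with this property.

A *parse tree* is obtained by unfolding the circuit from its output, keeping both children of each sum gate and one child of each min gate. Its *value* is the sum of its leaves. The output is the least value of a parse tree. If a gate occurs in two parse trees, we can *graft* the subtree below one occurrence in place of the subtree below the other, and the result is again a parse tree.

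**Lemma 1.** *(a) For every parse tree there is an assignment whose cost involves only variables that appear in the tree. (b) For every assignment $\pi$ there is a parse tree whose value is identically $\mathrm{cost}(\pi)$.*

**Proof:** For (a), set the variables of the tree to 0, and set all others to a number larger than the sum of its constants. An optimal assignment then uses none of the others.

For (b), let the $x_{v,\pi(v)}$ and all $y_e$ lie in $(0,1)$, and let the other variables exceed $n+|E|$. On this open set the output equals $\mathrm{cost}(\pi)$. The output is a minimum of finitely many affine functions, so one of them is $\mathrm{cost}(\pi)$. ∎

Choose a tree $T_\pi$ as in (b) for every $\pi$. It has exactly one $x$-leaf for each module, and its $y$-leaves are the edges of $\mathrm{cut}(\pi)$, each appearing once.

All occurrences of a gate $g$ in the chosen trees have the same set of modules below them. Indeed, if $v$ lay below one occurrence and not another, grafting would give a tree with no variable of $v$, contrary to Lemma 1(a). Call this set $V_g$. If $V_g\ne\emptyset$, then $g$ occurs at most once in each chosen tree. From now on we consider only gates that occur in chosen trees.

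A *junction* is a sum gate $g$ whose children $g_1,g_2$ both have nonempty module sets. Its three *classes* are $V_{g_1}$, $V_{g_2}$ and $V\setminus V_g$. It *splits* a set of modules if that set meets at least two classes. The *parts* of $\pi$ are the components of $G-\mathrm{cut}(\pi)$.

**Lemma 2.** *Let the junction $g$ occur in $T_\pi$ and $T_\sigma$.*

*(a) Let $\pi',\sigma'$ be obtained by exchanging the values of $\pi$ and $\sigma$ on one class of $g$. Then $\mathrm{cut}(\pi')\uplus\mathrm{cut}(\sigma')\subseteq\mathrm{cut}(\pi)\uplus\mathrm{cut}(\sigma)$ as multisets.*

*(b) If $\mathrm{cut}(\pi)=\mathrm{cut}(\sigma)$, then $\pi$ and $\sigma$ agree on every part that $g$ splits.*

**Proof:** For (a), exchange the subtrees at $g_1$, $g_2$ or $g$, according to the class. The $x$-leaves of the new trees spell out $\pi'$ and $\sigma'$. By Lemma 1(a), each new tree contains the $y$-variables of its assignment's cut. Together they have the same leaves as the old trees.

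For (b), a split part is connected, so it contains an edge leaving some class. If $\pi$ and $\sigma$ differed on the part, exchanging that class would cut this edge, contrary to (a). ∎

Delete from $T_\pi$ all subtrees without $x$-leaves, and suppress nodes with one child. This leaves a binary tree, the *skeleton*, whose leaves correspond to the modules and whose inner nodes are the junctions of $T_\pi$. The *span* of $S\subseteq V$ is the smallest connected subgraph of the skeleton containing the leaves of $S$. We use three elementary facts.

- **(S1)** An inner node lies in the span of $S$ exactly when it splits $S$. A node lying in the spans of two disjoint sets is an inner node.
- **(S2)** If two sets have disjoint spans, then for some node $g$ the set $V_g$ contains one of them and misses the other. (Take the lower end of an edge separating the spans.)
- **(S3)** Pairwise intersecting spans have a common node, by the Helly property of subtrees.

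### 2.2 Problem complexity

**Theorem 1.** *For every connected task graph, $L(G,m)\ge\frac m2\min(m-1,\,b(G))$.*

**Proof:** Suppose the circuit has fewer than $m(m-1)/2$ gates. Fix a bond $\{S,S'\}$, and consider the $m(m-1)$ assignments whose parts are $S$ and $S'$.

If the spans of $S$ and $S'$ meet in the skeleton of such an assignment, its tree contains a junction that splits both parts. By Lemma 2(b), this junction occurs for no other of these assignments. So the spans are disjoint for more than half of the assignments.

For each of those, (S2) gives a node $g$ with $V_g\in\{S,S'\}$. It is either an input gate or a junction that splits $V_g$. In both cases it determines the processor of the part $V_g$, so it occurs for at most $m-1$ of the assignments. Hence at least $m/2$ gates have $V_g\in\{S,S'\}$. Different bonds give different gates. ∎

A ring has $\binom n2$ bonds, so Theorem 1 gives $\Omega(n^2m)$ when $m$ is very large. The next theorem covers all $n$ and $m$.

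View the ring as an upper path $u_0,\dots,u_{n_1}$ and a lower path $v_0,\dots,v_{n_2}$, where $u_0=v_0$, $u_{n_1}=v_{n_2}$ and $n_1+n_2=n$. Divide the processors into sets $A$ and $C$. For $a\in A$ and $c\in C$, let $\pi[a,p,c,q]$ be the assignment that cuts only the edges $u_{p-1}u_p$ and $v_{q-1}v_q$, puts the arc containing $u_0$ on $a$, and puts the other arc on $c$.

**Theorem 2.** *If $G$ is a ring, then $L(G,m)=\Omega(nm\min(n,m))$.*

**Proof:** All $nm$ variables $x_{v,a}$ are needed, so we may assume $n\ge8$. Make $n_1,n_2$ as equal as possible, and likewise $|A|,|C|$. Let $\mathcal F$ consist of the assignments $\pi[a,p,c,q]$ with $2\le p\le n_1-1$. Then $|\mathcal F|=\Omega(n^2m^2)$, and the two cut edges of a member have no common end.

For a member of $\mathcal F$, consider the spans of its two arcs and of its two cut edges. The span of each cut edge meets the spans of both arcs. There are two cases.

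- *Type 1.* The spans of the arcs meet. By (S3) and (S1), some junction splits both arcs and the upper cut edge.
- *Type 2.* They are disjoint. The skeleton path joining them lies in the spans of both cut edges. By (S1), one end of this path is a junction that splits both cut edges and the arc containing $u_0$.

Charge the member to this junction.

Fix a junction $g$, and consider the members whose tree contains $g$ and whose upper cut edge is split by $g$. We claim that they have at most two values of $p$. Suppose that $p_1<p_2<p_3$ occur. Let $\pi$ have value $p_1$ and $\sigma$ have value $p_3$. Both $u_{p_2-1}$ and $u_{p_2}$ are placed in $C$ by $\pi$ and in $A$ by $\sigma$. Exchange $\pi$ and $\sigma$ on the class containing $u_{p_2}$, which does not contain $u_{p_2-1}$.

Both new assignments place $u_0$ in $A$ and $u_{n_1}$ in $C$, so each cuts at least two edges. One of them visits $A,C,A,C$ in this order along the upper path, so it cuts at least four. Lemma 2(a) allows only four cut edges in total, which proves the claim. The same argument applies to $q$.

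The Type 1 members charged to $g$ therefore have at most $2n_2$ pairs $(p,q)$. By Lemma 2(b), each pair determines $a$ and $c$. The Type 2 members charged to $g$ have at most four pairs $(p,q)$, and each pair determines $a$. So $g$ receives at most $2n+4m$ charges, and the circuit has $\Omega(n^2m^2/(n+m))$ gates. ∎

On rings, uniform costs will turn out to save at least a factor $m$ over the bound of [10]. We next show that almost nothing is saved over the bounds of [11] and [5].

**Theorem 3.** *Fix $k\ge2$. For all $m\ge2(k+1)$ and $t\ge1$ there is a connected graph $G$ of treewidth at most $k$, with $n=\Theta_k(t\log(tm))$ modules, such that*

$$L(G,m)\ge\frac t2\left\lfloor\frac m{k+1}\right\rfloor^{k+1}=\Omega_k\!\left(\frac{nm^{k+1}}{\log(nm)}\right).$$

**Proof:** Let $q=\lfloor m/(k+1)\rfloor$ and $N=\lceil\log_2(2t^2(k+1)^2q^{k+1})\rceil$. A *gadget* has $k+1$ hubs. For each pair of hubs it has $N$ further modules, adjacent to just those two hubs. Form $G$ from $t$ gadgets by joining hub 1 of each gadget to hub 2 of the next.

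A gadget has a tree decomposition with one bag for its hubs and one bag of size 3 for each further module. The joining edges are bridges. Hence $G$ has treewidth at most $k$.

Fix disjoint sets $A_1,\dots,A_{k+1}$ of $q$ processors each, and draw $\pi$ in two stages. First, each non-hub module joins one of its two hubs, independently and uniformly. This partitions every gadget into $k+1$ stars. Second, each star independently receives a uniform processor, taken from $A_i$ if its hub is number $i$. Adjacent stars get different processors, so the stars are the parts of $\pi$.

Let the circuit have size $s$. We may assume $s\le tq^{k+1}$. Fix a gate $g$ and two hubs $i,j$ of one gadget. For $V_g$ to contain star $i$ and miss star $j$, each of the $N$ modules between these hubs must make a prescribed choice. The probability that this happens for some gate, gadget and ordered pair of hubs is at most $st(k+1)^22^{-N}\le1/2$.

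If it does not happen, then by (S2) the spans of the stars in each gadget meet pairwise. By (S3) and (S1), each gadget then has a junction of $T_\pi$ that splits all its stars.

For a junction $g$, let $t_g$ be the number of gadgets all of whose stars it splits. This number depends only on the first stage. Given that stage, Lemma 2(b) shows that $g$ occurs in $T_\pi$ with probability at most $q^{-(k+1)t_g}$. Summing over junctions,

$$\frac t2\le \mathbb E\sum_{g\in T_\pi}t_g\le\sum_g\mathbb E\left[t_g\,q^{-(k+1)t_g}\right]\le s\,q^{-(k+1)} .$$

This is the required bound. ∎

### 2.3 A tractable subset of uniform TA

We now show that graphs with few bonds are easy. The algorithm is similar in spirit to that of Bouchitté and Todinca [3], which computes treewidth from the minimal vertex separators.

**Theorem 4.** *For every connected task graph with $b$ bonds, $L(G,m)=O(nb(m+b))$. For a ring, $L(G,m)=O(nm\min(n,m))$.*

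**Proof:** Fix a module $r$. Call the half of a bond that avoids $r$ a *side*, so that there are $b$ sides. For a side $K$, let $\partial K$ be the set of its modules with a neighbor outside $K$. If $v\in\partial K$, then every component of $G[K]-v$ is a side. So is every component of $G-r$. Write $y(S,S')$ for the total cost of the edges between disjoint sets $S$ and $S'$.

For each side $K$ and processor $a$, define three values.

- $F(K)$ is the optimum for the task graph $G[K]$.
- $R_a(K)$ is the least cost of the modules of $K$ and all edges incident to them, given that every module outside $K$ is on $a$.
- $P_a(K)$ is the same minimum, restricted to assignments that put some module of $\partial K$ on $a$.

We claim that

$$P_a(K)=\min_{v\in\partial K}\Big(x_{v,a}+\sum_{K'}R_a(K')\Big),\tag{1}$$

$$F(K)=\min\Big\{\min_aP_a(K),\ \min_{K_1,K_2}\big(F(K_1)+F(K_2)+y(K_1,K_2)\big)\Big\},\tag{2}$$

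$$R_a(K)=\min\{P_a(K),\ F(K)+y(K,V\setminus K)\}.\tag{3}$$

Here $K'$ runs over the components of $G[K]-v$, and $\{K_1,K_2\}$ runs over the partitions of $K$ into two sides.

Equation (1) holds because, once $v$ is on $a$, the components are independent and all their outside neighbors are on $a$.

In (2) and (3), every term on the right is at least the left side, since costs are nonnegative. Equality holds in (3) because an assignment with no module of $\partial K$ on $a$ cuts every edge leaving $K$.

For equality in (2), take an optimal assignment of $G[K]$. If all of $\partial K$ is on one processor $a$, then $P_a(K)=F(K)$. Otherwise two modules of $\partial K$ lie in different parts. Contract the parts, take a spanning tree of the resulting graph, and delete a tree edge separating these two parts. This divides $K$ into connected sets $K_1,K_2$, and every edge between them is cut. Each set meets $\partial K$, so the complement of the other is connected. Thus both are sides, and their term equals $F(K)$.

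The optimum for $G$ is $\min_a(x_{r,a}+\sum_KR_a(K))$, where $K$ runs over the components of $G-r$. We evaluate (1), (2) and (3), in that order, for sides of increasing size.

It remains to count gates. The number of components of $G[K]-v$ is at most the degree of $v$ in a spanning tree of $G[K]$. Hence (1) uses $O(n)$ gates for each pair $(K,a)$.

All sums $y(\{v\},K)$ with $v\notin K$ take $O(n^2b)$ gates. This is $O(nb^2)$, because a spanning tree of $G$ gives $n-1$ distinct bonds. Each of the $O(b^2)$ edge sums in (2) and (3) then takes $O(n)$ gates. The total is $O(nb(m+b))$.

In a ring the sides are arcs. Equation (1) has constant size, and each arc has fewer than $n$ partitions, each with one crossing edge. This gives $O(n^2m+n^3)$ gates, which suffices for $n\le m$.

For $n>m$, try each processor for $r$ and scan the ring. If $D(c)$ is the best cost so far with the current module on $c$, then moving along edge $e$ to module $v$ gives

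$$D'(c)=x_{v,c}+\min\{D(c),\ y_e+\min_{c'}D(c')\}.$$

Each scan uses $O(nm)$ gates, for a total of $O(nm^2)$. ∎

For $m>b$, Theorems 1 and 4 differ by a factor $O(n)$. For rings, Theorems 2 and 4 agree up to a constant.

## 3 The exponent of a class of task graphs

Call $\alpha$ *feasible* for a nonempty class $\mathcal G$ of connected graphs if $L(G,m)\le \mathrm{poly}(n)\,m^\alpha$ for all $G\in\mathcal G$ and all $m$. No closure property of $\mathcal G$ is assumed. We show that a feasible exponent can always be rounded down. The reason is that a small circuit for one number of processors can be reused for every other number.

**Theorem 5.** *Let $k\ge1$ be an integer. Suppose that $s=L(G,m_0)<\frac12(m_0/n)^{k+1}$ for some $m_0\ge n$. Then $L(G,m)=O(sm^k)$ for every $m$.*

**Proof:** Take a circuit of size $s$ for $m_0$ processors. A *step* is a sum gate with its two children, or a min gate with one of its children. There are at most $2s$ steps. Keep only the steps used by the chosen trees $T_\pi$.

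In each remaining step, $V_g$ is the disjoint union of the module sets of the children. So every remaining parse tree has one $x$-leaf per module and defines an assignment. By Lemma 1(a), if $y_{uv}$ is absent from such a tree, the tree gives $u$ and $v$ the same processor.

For a gate $g$, let $\Lambda_g$ be the set of processors $a$ with the following property. For some edge $uv$ with $u\in V_g$ and $v\notin V_g$, some remaining parse tree $T$ contains $g$, omits $y_{uv}$, and puts $u$ and $v$ on $a$.

*We claim that if $g$ occurs in $T_\pi$, then $\Lambda_g\subseteq\pi(V)$.* Take $a$, $uv$ and $T$ as above. The variable $y_{uv}$ occurs at most once in $T_\pi$. If it does not occur below $g$, graft that subtree of $T_\pi$ into $T$. The result omits $y_{uv}$, so $\pi(u)=a$. Otherwise, graft the subtree of $T$ at $g$ into $T_\pi$. This result also omits $y_{uv}$, so $\pi(v)=a$. The claim follows.

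The *support* of a step is the union of the sets $\Lambda_g$ over its gates. Call a step *small* if its support has at most $k$ elements. A random $n$-subset of $[m_0]$ contains a given set of $k+1$ processors with probability at most $(n/m_0)^{k+1}$. By the hypothesis on $s$, some $n$-subset $B$ contains no support of more than $k$ elements. By the claim, $T_\pi$ uses only small steps whenever $\pi(V)\subseteq B$.

We now build a circuit for $m$ processors. It computes values $[g,\varphi]$ for maps $\varphi:\Lambda_g\to[m]$.

- If $g$ is the input $x_{v,a}$, then $\Lambda_g\subseteq\{a\}$. Let $[g,\varphi]$ be $x_{v,\varphi(a)}$ if $a\in\Lambda_g$, and $\min_{c\in[m]}x_{v,c}$ otherwise.
- Other input gates have $\Lambda_g=\emptyset$ and are unchanged.
- For any other gate, let $[g,\varphi]=\min\sum_h[h,\psi|_{\Lambda_h}]$. The minimum runs over the small steps at $g$ and the extensions $\psi$ of $\varphi$ to the support of the step. The sum runs over the children $h$ in the step.

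An empty minimum is $+\infty$, and terms containing it are removed. Each small step and each input contributes $O(m^k)$ gates. The old output gate $g$ has $\Lambda_g=\emptyset$, and its single copy is the new output.

Consider a parse tree of the new circuit. It comes from an old tree $T$ with the same $y$-leaves and constants, and it defines an assignment $\sigma:V\to[m]$. Suppose that $y_{uv}$ is absent, so that $T$ puts $u$ and $v$ on one processor $a$. Then $a\in\Lambda_g$ for every gate of $T$ that has exactly one of $u,v$ below it. Within each step, the maps $\varphi$ are restrictions of one map $\psi$. Following the path between the two leaves, we conclude that $\sigma(u)=\sigma(v)$. Thus the value of the new tree is at least $\mathrm{cost}(\sigma)$.

Conversely, every $\sigma:V\to[m]$ can be written as $\psi\circ\pi$, where $\pi:V\to B$ has the same cut as $\sigma$ and $\psi:[m_0]\to[m]$. Follow $T_\pi$ using restrictions of $\psi$, and choose $c=\sigma(v)$ in each minimum $\min_cx_{v,c}$. This gives a new parse tree of value $\mathrm{cost}(\sigma)$. So the new circuit is correct. ∎

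**Corollary.** *If a class of connected task graphs has a feasible exponent, then it has a least one, and this is a positive integer. It equals 1 if and only if $b(G)\le\mathrm{poly}(n)$ throughout the class. For the connected graphs of treewidth at most $k$, where $k\ge2$, it equals $k+1$.*

**Proof:** A feasible $\alpha$ is at least 1, since $L(G,m)\ge nm$. The hypothesis of Theorem 5 holds with $k=\lfloor\alpha\rfloor$ for some $m_0$ polynomial in $n$. Hence $\lfloor\alpha\rfloor$ is feasible.

Polynomially many bonds make 1 feasible, by Theorem 4. Conversely, if 1 is feasible, Theorem 1 with $m=b+1$ gives $b\le\mathrm{poly}(n)$. The last statement follows from [5] and from Theorem 3 with $t=1$. ∎

For example, outerplanar graphs have $O(n^2)$ bonds, because the halves of a bond cannot interleave around the outer face. Their exponent is 1. The graphs $K_{2,n-2}$ have exponentially many bonds, and trying all processors for the two hubs takes $O(nm^2)$ gates. Their exponent is 2. Both classes lie within treewidth 2, whose exponent is 3.

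## 4 Rings and unrestricted algorithms

We now allow arbitrary algorithms and integer costs. Running times may include a factor polylogarithmic in the largest absolute cost or weight.

Call a problem on $N$-vertex graphs *truly subcubic* if it can be solved in time $O(N^{3-\varepsilon})$ for some $\varepsilon>0$. Vassilevska Williams and Williams [12] proved that all-pairs shortest paths (APSP), in digraphs without negative cycles, is truly subcubic if and only if detecting a triangle of negative weight is. The following theorem makes no assumption about the true complexity of these problems.

**Theorem 6.** *Fix $\gamma>0$. Consider rings with $n=\lceil m^\gamma\rceil$ modules, and let $h=\min(n,m)$. The following statements are equivalent, where each asserts the existence of its own $\varepsilon>0$.*

1. *APSP is truly subcubic.*
2. *Uniform TA, with interference costs allowed, can be solved in time $O((nmh)^{1-\varepsilon})$.*
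3. *Statement 2 holds for instances with no interference and equal communication costs.*
4. *Nonuniform TA can be solved in time $O((nm^3)^{1-\varepsilon})$.*

**Proof:** It is clear that 2 implies 3.

*3 implies 1.* Use the notation introduced before Theorem 2. For every processor $i$, let weights $\omega(i,p)$ for $p\in[n_1]$ and $\omega'(i,q)$ for $q\in[n_2]$ be given, of absolute value at most $W$. For $a\in A$, $c\in C$ and $0<j<n_1$, put

$$x_{u_j,a}=\omega(a,j+1)-\omega(a,j),\qquad x_{u_j,c}=\omega(c,j)-\omega(c,j+1).$$

Define the costs on the lower path from $\omega'$ in the same way. At the common ends put

$$x_{u_0,a}=\omega(a,1)+\omega'(a,1),\qquad x_{u_{n_1},c}=\omega(c,n_1)+\omega'(c,n_2).$$

Let every edge cost $M=4nW+1$, and put $x_{u_0,c}=x_{u_{n_1},a}=3M$. The sums telescope, giving

$$\mathrm{cost}(\pi[a,p,c,q])=2M+\omega(a,p)+\omega(c,p)+\omega'(a,q)+\omega'(c,q).$$

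This is at most $2M+2nW$. Every other assignment cuts at least three edges or pays an execution cost of $3M$. It therefore costs at least $3M-2nW$, which is larger. Adding $2W$ to all execution costs makes them nonnegative without changing the optimal assignments.

Take $|C|=n_2=\lfloor h/2\rfloor$, and identify $C$ with $[n_2]$. Let $\omega'(c,q)$ be 0 if $c=q$, and prohibitively large otherwise. The other three weight tables are arbitrary. One ring instance, built in time $O(nm)$, thus finds the least weight of a triangle in a tripartite graph on $A$, $[n_1]$ and $C$.

Given a graph on $N$ vertices, choose $m$ with $\max(n,m)=\Theta(N)$. Its vertex triples are covered by $O(N^3/(nmh))$ such tripartite blocks, with missing edges given a large weight. Since $h\ge N^{\Omega(1)}$, statement 3 makes negative triangle detection truly subcubic.

*1 implies 2.* Subtract the interference cost of each edge from its communication cost, and discard the interference costs. All assignments change in cost by the same constant, but the $y_e$ may now be negative.

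Using the binary digits of the processors, choose $2\lceil\log_2m\rceil$ pairs $\beta=(A_\beta,C_\beta)$ of disjoint sets such that every ordered pair of distinct processors lies in some $A_\beta\times C_\beta$.

For consecutive modules $w_0,\dots,w_\ell$, write $y_i$ for the cost of $w_{i-1}w_i$, and let $Z_a(i)=\sum_{j<i}x_{w_j,a}$. Form an acyclic digraph on the nodes $(i,\beta)$ with $1\le i\le\ell$. Such a node represents a cut at edge $i$, from a processor in $A_\beta$ to one in $C_\beta$. For $i<j$, the arc from $(i,\beta)$ to $(j,\beta')$ has length

$$y_j+\min\{Z_a(j)-Z_a(i):a\in C_\beta\cap A_{\beta'}\}.$$

These minima are entries of a $(\min,+)$ matrix product with inner dimension $m$ and outer dimensions $O(\ell\log m)$. Recall that a square $(\min,+)$ product is an instance of APSP on three layers.

If $n\le m$, go around the ring twice, so that $\ell=2n$. The best nonconstant assignment is given by the least distance from $(i,\beta)$ to $(i+n,\beta)$, over all $i\le n$ and all $\beta$. Check the constant assignments directly.

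If $n>m$, divide the ring into $O(n/m)$ paths of at most $m$ edges each. For each path, add a source and a sink for every processor $a$, with the following arcs:

- from source $a$ to $(i,\beta)$, of length $Z_a(i)+y_i$, if $a\in A_\beta$;
- from $(i,\beta)$ to sink $a$, of length $Z_a(\ell)-Z_a(i)$, if $a\in C_\beta$;
- from source $a$ to sink $a$, of length $Z_a(\ell)$.

The source-to-sink distances are the optimal costs of the path for given end processors, excluding the execution cost of its last module. Multiply these $m\times m$ tables around the ring and take the least diagonal entry.

In both cases we solve $O(\max(n,m)/h)$ instances of APSP on $O(h\log m)$ nodes. The total time is $nmh^{1-\varepsilon}$ up to logarithmic factors, which gives statement 2.

*1 and 4 are equivalent.* A nonuniform ring is solved by $n-1$ products of $m\times m$ matrices, so 1 implies 4.

For the converse, take disjoint sets $A,D,C$ of $\lfloor m/3\rfloor$ processors each, and number the modules $w_1,\dots,w_n$. Use large costs to restrict $w_1$ to $A$ and $w_n$ to $C$. In the same way, restrict each edge $w_iw_{i+1}$ to pairs of the forms $(a,a)$, $(a,d)$, $(d,c)$ and $(c,c)$. A permitted assignment puts one module $w_j$ on some $d\in D$, all earlier modules on one $a\in A$, and all later modules on one $c\in C$.

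The edges $w_{j-1}w_j$, $w_jw_{j+1}$ and $w_nw_1$ can now carry arbitrary weights for the three sides of the triangle $(a,(j,d),c)$, shifted to be nonnegative. One instance thus handles a block of $\Theta(nm^3)$ triples and is built in time $O(nm^2)$. Covering a graph on $N=\Theta(nm)$ vertices by such blocks gives statement 1 as before. ∎

## 5 Conclusion

For dynamic programs built from minima and sums, the number of bonds determines the work per processor in Stone's model up to a factor $O(n)$, once processors outnumber bonds. Closing a path into a ring multiplies the work by $\Theta(\min(n,m))$. From treewidth 2 onward, uniform costs save at most a logarithmic factor on the graphs of Theorem 3. The $O(nm^3)$ ring bound of [10] and its uniform counterpart can be improved by a polynomial factor exactly when the cubic bound for APSP can.

Two questions remain open. We do not know whether the factor $n$ between Theorems 1 and 4 can be removed. We also do not know which graph invariant, in place of the number of bonds, characterizes the classes of exponent at most $k$ for $k\ge2$.
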